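# On Noisy Sorting with Networked Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy sorting with a fixed design, $n$ items are placed at random on the vertices of a graph, and each edge reports once, with noise, which endpoint is better. For a general $d$-regular graph, the known guarantee is the error $d^{-1/2}$ of the Borda count, although about $1/d$ is achievable on the complete graph. We determine the optimal maximum rank error, up to polylogarithmic factors, for every graph whose adjacent vertices have comparable degrees. It is governed by fractional matchings across the cuts of the graph, and a polynomial-time algorithm attains it. On vertex-transitive graphs the same quantity gives the optimal Kendall tau error. The rate is $1/d$ on expanders and on powers of cycles, and $d^{-2/3}$ on two cliques joined by a perfect matching.

## 1 Introduction

*"Comparisons are odorous,"* says Dogberry in *Much Ado About Nothing*, getting even the proverb slightly wrong. The comparisons collected from tournaments and surveys are often wrong too. Moreover, a schedule usually fixes which pairs meet, so the data live on a graph that the learner did not choose.

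The basic model of such errors is *noisy sorting* (Braverman and Mossel 2008). Pananjady et al. (2020) study it on a fixed graph with randomly assigned items. At constant noise, they show that the Borda count has normalized Kendall tau error $O(n^{-1}\sum_v d_v^{-1/2})$, where $d_v$ is the degree of $v$. This is optimal for certain graphs, such as two disjoint cliques, and far from optimal for the complete graph. They ask for an analogue of the optimal Braverman–Mossel estimator in this setting. Mao, Weed and Rigollet (2018) also raise the problem of sharper rates for structured designs.

Our starting point is the work of Wang, Wang, Liu and Pu (2018) on classification with networked data. They weight examples by a fractional matching, following Wang, Guo and Ramon (2017). They then bound separately the fluctuations caused by shared vertices and by individual edges, and choose the weights by minimizing the bound. We carry this principle over to sorting. Specifically, we

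- define a parameter $\rho(G)$ through fractional matchings with capped edge weights, and prove that it bounds the risk from below on every graph;
- give a polynomial-time algorithm that matches this bound, up to polylogarithmic factors, whenever adjacent degrees are comparable;
- show that every rate between $1/d$ and $d^{-2/3}$ occurs on connected vertex-transitive graphs, and that no slower rate does.

**Table 1:** Normalized errors for noisy sorting at degree $d$ and constant noise.

| Design | Error | Reference |
|---|---|---|
| Complete graph | $O(\log n/n)$ | Braverman and Mossel (2008); Geissmann et al. (2025) |
| Pairs sampled with replacement | $\tilde O(1/d)$ | Mao, Weed and Rigollet (2018) |
| Any regular graph | $O(d^{-1/2})$, Kendall tau | Pananjady et al. (2020) |
| Any regular graph | $\tilde\Theta(\rho(G))$, maximum error | *This paper* |

## 2 Intuitions

General comparison graphs are well understood in the Bradley–Terry model, where effective resistance and the Laplacian spectrum control the error (Hendrickx, Olshevsky and Saligrama 2019; Chen 2023; Han, Luo and Xu 2026; Yang and Ma 2026). There, a winning probability reveals the size of a score difference. In noisy sorting it reveals only the sign, and a different quantity appears. Three observations guide our proofs.

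**Loose Sets.** Give the items uniform positions in $[0,1]$. Shift a set $S$ by $\varepsilon$ inside a window of width $w$, preserving its internal order. The prior hardly notices if $w$ exceeds $\varepsilon^2|S|$. The data notice only through near ties on edges leaving $S$. Few such ties occur if these edges are scarce, or if they share a few vertices. A capped fractional matching measures both obstructions.

**Vertices as Examples.** An item $x$ of uniform position falls below an item $u$ with probability equal to the position of $u$. Unused vertices therefore supply unbiased linear measurements of their neighbors. Measurements that share a vertex are dependent, so they must be weighted. As in the multistage method of Mao, Weed and Rigollet (2018), we reduce the noise by discarding outcomes that are already predictable.

**Weights from Paths.** We obtain good weights by averaging random paths through near ties. Connectivity is proved by gradual sampling, in the spirit of Censor-Hillel et al. (2015). The step from short random paths to small variance is a variant of the resistance bound of Lyons, Pemantle and Peres (1999).

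## 3 Preliminaries

### 3.1 Problem Statement

Let $G=(V,E)$ have $n\ge3$ vertices and minimum degree $d\ge1$. Let $\kappa$ be the largest ratio $d_u/d_v$ over adjacent $u,v$.

The positions $X_v$ are i.i.d. uniform on $[0,1]$, and $\pi(v)$ is the rank of $X_v$. Thus $\pi$ is a uniform permutation. For each edge we observe $Y_{uv}=-Y_{vu}\in\{\pm1\}$. Given $X$, these outcomes are independent, and $Y_{uv}=\operatorname{sgn}(X_u-X_v)$ with probability $1/2+\lambda$. The parameter $\lambda\in(0,1/2]$ is known.

Taking infima over all rankings $\hat\pi$ computed from $Y$, define
$$R_{\max}=\inf\frac1n\,\mathbb E\max_v|\hat\pi(v)-\pi(v)|,\qquad R_{\rm KT}=\inf\frac1{n^2}\,\mathbb E\,{\rm KT}(\hat\pi,\pi),$$
where KT counts discordant pairs.

### 3.2 Capped Fractional Matchings

For an edge set $F$, let $\nu_a(F)$ be the maximum of $\sum_{e\in F}w_e$ subject to $0\le w_e\le a$ and $\sum_{e\ni v}w_e\le1$ for all $v$. Write $\partial S$ for the set of edges leaving $S$. By max-flow min-cut,
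$$\nu_a(\partial S)=\min\{|Z|+a|F|:\text{ each edge of }\partial S\text{ meets the vertex set }Z\text{ or lies in }F\}.\tag{1}$$

**Definition 1 (rigidity).** $G$ is *$\varepsilon$-rigid* if every $S$ with $1\le|S|\le\min(n/2,\varepsilon^{-2})$ satisfies
$$\nu_{\lambda^2\varepsilon}(\partial S)\ge\min\Big(|S|,\frac1{\varepsilon^2|S|}\Big).$$
Let $\rho=\rho(G)$ be the infimum of such $\varepsilon\in(0,1]$, or $1$ if there is none.

Rigidity is preserved when $\varepsilon$ increases. Singletons show that it implies $\lambda^2\varepsilon d\ge1$. Throughout, $a=\lambda^2\varepsilon$.

## 4 Risk Bounds

**Theorem 1 (risk bounds).** *There are absolute constants $c,C>0$ such that, for all $G$ and $\lambda$,*
$$c\rho-\frac1n\le R_{\max}\le C(\kappa\log n)^C\rho .$$
*A randomized polynomial-time algorithm attains the upper bound. The upper bound also holds for $R_{\rm KT}$, and so does the lower bound if $G$ is vertex-transitive.*

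**Remark.** The constants do not depend on $\lambda$. Apart from the additive $1/n$, which is one rank, the bounds match up to logarithms whenever $\kappa$ is polylogarithmic. This includes all regular graphs. We have not optimized $C$.

The lower bound rests on the following lemma. All lemmas are proved in the appendix.

**Lemma 1 (a hard vertex).** *There are absolute constants $c_1,C_1>0$ with the following property. If $C_1/n\le\varepsilon\le1$ and $G$ is not $\varepsilon$-rigid, then some vertex $v$ satisfies $\mathbb E|\hat\pi(v)-\pi(v)|\ge c_1\varepsilon n$ for every estimator.*

*Proof of Theorem 1.* Apply Lemma 1 with $\varepsilon=\rho/2$. If $\rho/2<C_1/n$, the claimed lower bound is nonpositive for small $c$. In a vertex-transitive graph, the conclusion of Lemma 1 holds at every vertex. The statements about $R_{\rm KT}$ then follow from the inequality ${\rm KT}\le\sum_v|\hat\pi(v)-\pi(v)|\le2\,{\rm KT}$ (Diaconis and Graham 1977).

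For the upper bound we use Theorem 2 below, in which $\Lambda$ is a fixed power of $\kappa\log n$. We may assume that $n$ is large and $2\rho\le\Lambda^{-2}$, since otherwise the bound is trivial. Run Algorithm 1 for each $\varepsilon=2^{-k}$ in $[1/(\lambda^2d),\Lambda^{-2}]$. Return the output for the smallest $\varepsilon$ that does not abort, or any ranking if all abort. One of these values lies in $(\rho,2\rho]$, so the normalized error is $O(\Lambda^2\rho)$ except with probability $n^{-\omega(1)}$. ∎

## 5 Weighting Vector Optimization

We write $s\lesssim t$ if $s\le(\kappa\log n)^{O(1)}t$, and $s\approx t$ if this holds in both directions. Set $\Lambda=(\kappa\log n)^{C_0}$. The hidden exponents never depend on $C_0$, which is chosen last and sufficiently large.

"With high probability" (w.h.p.) means with probability $1-e^{-\Omega(\log^2n)}$. By Chernoff's bound, a sum of independent indicators with mean $\gtrsim\Lambda$ is w.h.p. within a factor $1\pm0.1$ of its mean. We use this fact, and polynomial union bounds, without comment.

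Fix $\varepsilon$ with $ad\ge1$ and $\Lambda^2\varepsilon\le1$.

### 5.1 Anchors and Probes

The *double cover* of $G$ has vertex set $V\times\{0,1\}$, with $(u,0)$ adjacent to $(v,1)$ whenever $uv\in E$.

**Lemma 2 (role graph).** *In polynomial time one can construct a bipartite graph $H$ with sides $P,Q$, which is either a spanning subgraph of $G$ or its double cover. Every vertex keeps at least a quarter of its degree. If $G$ is $\varepsilon$-rigid, then every cut of $H$ whose smaller side has size $\sigma\in[1,\varepsilon^{-2}]$ satisfies*
$$\nu_a(\partial_HS)\gtrsim\min\big(\sigma,1/(\varepsilon^2\sigma)\big).\tag2$$

Independently, name each vertex of $G$ an *anchor* with probability $1/2$. Otherwise put it in one of $K=\lceil\log_2n\rceil\lceil\log^2n\rceil$ *batches*, chosen uniformly. Give each edge a uniform color in $\{1,2,3,4\}$.

Let $A$ be the set of anchors that have a copy in $P$. In each batch keep only the vertices that have a copy in $Q$, and call them *probes*. We identify anchors and probes with these copies, and adjacency now refers to $H$.

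A *scale* is a number $\delta=1/m\ge\Lambda^2\varepsilon$, where $m$ is a power of two. The *bin* of $u$ is $b(u)=\lceil X_u/\delta\rceil\in[m]$. Let $\Phi$ be the piecewise linear function with
$$\Phi(i\delta)=\frac{|\{u\in A:b(u)\le i\}|}{\delta|A|},\qquad 0\le i\le m.$$
Then $\Phi(0)=0$ and $\Phi(1)=m$. W.h.p., the following hold at every scale, and we assume them:

- $\Phi$ increases by between $1/2$ and $2$ on each bin;
- each interval of length $\delta/16$ contains at most $\delta|A|/2$ anchors;
- each vertex of $Q$ has, in each color and each bin, at least $\lambda^{-2}\log^2n$ anchor neighbors.

Among the positions, these events involve only those of anchors. An integer labeling $g$ is *$k$-accurate* if $|g(u)-\Phi(X_u)|\le k$ wherever it is defined.

**Lemma 3 (insertion).** *Let $g$ be $k$-accurate on a set $B$. Suppose that $x$ is compared with at least $\lambda^{-2}\log^2n$ members of $B$ in every bin, with noise independent of $(X,g)$. Let $g(x)$ be the largest $j\in\{0,\dots,m\}$ such that $x$ wins a majority of its comparisons with $\{u\in B:|g(u)-j|\le k+2\}$, or $0$ if there is none. Then w.h.p. $g(x)$ is $(2k+3)$-accurate.*

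### 5.2 Optimization Problem

Suppose that $g:A\to[m]$ is 4-accurate, and fix a batch $U$. Insert its probes using color 2, so that their labels are 11-accurate w.h.p. For each color-1 edge between $x\in U$ and $u\in A$, put
$$Z_{xu}=\begin{cases}1,&g(u)>g(x)+15,\\0,&g(u)<g(x)-15,\\ \frac12+\frac{Y_{ux}}{4\lambda},&\text{otherwise.}\end{cases}$$

Given anchors $v,v'$, we estimate $X_v-X_{v'}$ by $\hat\Delta=\sum\theta_{xu}Z_{xu}$. The real weights $\theta$ are supported on these edges and solve
$$\begin{aligned}\min_\theta\quad&{\rm cost}_g(\theta)=\sum_{x\in U}\sum_{j=1}^m\Big[\Big(\sum_{u:g(u)\ge j}\theta_{xu}\Big)^2+\Big(\sum_{u:g(u)=j}|\theta_{xu}|\Big)^2\Big]+\frac{\|\theta\|_2^2}{\lambda^2}\\ \text{s.t.}\quad&\sum_x\theta_{xu}=\mathbb 1_{u=v}-\mathbb 1_{u=v'}\quad\text{for all }u\in A.\end{aligned}\tag3$$
The bracket accounts for shared vertices, and the last term accounts for edge noise. With auxiliary variables for $|\theta_{xu}|$, this is a convex quadratic program. Define ${\rm cost}_b$ in the same way, with the true bins in place of $g$.

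**Lemma 4 (variance).** *The functions ${\rm cost}_g$ and ${\rm cost}_b$ are within absolute constant factors of each other. Condition on the roles, the colors, the anchors' positions and $g$, and suppose that $U$ has not been used. Then every feasible $\theta$ satisfies*
$$\mathbb P\big[|\hat\Delta-(X_v-X_{v'})|>\delta/32\big]\le O({\rm cost}_g(\theta)/\delta)+o(1).$$

**Lemma 5 (cheap weights).** *If $G$ is $\varepsilon$-rigid, then w.h.p., for every scale, every batch and all anchors with $|b(v)-b(v')|\le33$, some feasible $\theta$ has ${\rm cost}_b(\theta)\lesssim\delta/\Lambda$.*

### 5.3 A Polynomial-time Algorithm

**Algorithm 1** (input $G,\lambda,Y,\varepsilon$)

1. Build $H$ and draw the roles and colors. Set $\delta=1$ and $\hat r\equiv1$ on $A$. The label of an anchor is $g(u)=\lceil\hat r(u)/(\delta|A|)\rceil$, for the current $\hat r$ and $\delta$.
2. While $\delta\ge2\Lambda^2\varepsilon$:
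   - Take $\lceil\log^2n\rceil$ unused batches.
   - For each of them, and each pair of anchors with $|g(v)-g(v')|\le8$, solve (3) and compute $\hat\Delta$. Abort if the program is infeasible or its value exceeds $\delta/\log n$.
   - Order each such pair by the sign of its median estimate. Order the other pairs by $g$.
   - Let $\hat r(v)$ be one plus the number of anchors placed below $v$, and halve $\delta$.
3. Insert all of $Q$ against $A$ using color 3. Then insert all of $P$ against $Q$ using color 4. Sort $V$ by the resulting labels, using either copy of a vertex if there are two.

**Theorem 2.** *Algorithm 1 runs in polynomial time. W.h.p. it either aborts or returns a ranking with $\max_v|\hat\pi(v)-\pi(v)|=O(\Lambda^2\varepsilon n)$. If $G$ is $\varepsilon$-rigid, then w.h.p. it does not abort.*

*Proof.* The running time is dominated by Lemma 2 and polynomially many convex quadratic programs.

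Let $r$ be the true rank within $A$. We maintain the invariant $|\hat r-r|\le\delta|A|$, which holds initially. Since $|r(u)/(\delta|A|)-\Phi(X_u)|\le2$, the invariant makes $g$ 4-accurate. Pairs whose labels differ by more than 8 are therefore ordered correctly.

Consider any other pair, and suppose that the algorithm does not abort. By Lemma 4, each batch gives an error of at most $\delta/32$ with conditional probability at least $3/4$. The batches are conditionally independent, so w.h.p. the median is this accurate. Hence only anchors within distance $\delta/32$ of each other can be misordered. Each anchor belongs to at most $\delta|A|/2$ such pairs, which proves the invariant for $\delta/2$.

The pairs submitted to (3) satisfy $|\Phi(X_v)-\Phi(X_{v'})|\le16$, so their bins differ by at most 33. If $G$ is $\varepsilon$-rigid, Lemmas 4 and 5 show that the programs have value $\lesssim\delta/\Lambda$. This is below $\delta/\log n$ for large $C_0$.

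In Step 3 we have $\Lambda^2\varepsilon\le\delta<2\Lambda^2\varepsilon$, and colors 3 and 4 are unused. W.h.p. each vertex of $P$ has at least $\lambda^{-2}\log^2n$ color-4 neighbors in each bin. By Lemma 3 all final labels are 25-accurate, so misordered items lie within distance $100\delta$. W.h.p. each item has $O(\delta n)$ others that close. ∎

## 6 Discussion

We now evaluate $\rho$ on several designs. Small sets are never an obstacle when $a\ge2/d$. Indeed, if $|S|\le d/2$, each vertex of $S$ can spread unit weight evenly over its edges leaving $S$, which gives $\nu_a(\partial S)=|S|$. Consequently
$$\min\Big(1,\frac1{\lambda^2d}\Big)\le\rho\le\max\Big(\frac2{\lambda^2d},\sqrt{\frac2d}\Big).$$

### 6.1 Graphs with the Fast Rate

Let $G$ be $d$-regular, with $|S||\partial S|=\Omega(d^3)$ whenever $d/2<|S|\le n/2$. The equal weights $1/d$ give $\nu_a(\partial S)=\Omega(d^2/|S|)$, so $\rho=O(1/(\lambda^2d))$. This covers all expanders, for which $|\partial S|=\Omega(d|S|)$.

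**Example 1.** Expansion is not necessary. Place the vertices on a cycle and join each to its $d\ge8$ nearest vertices. Every arc of $d/2$ vertices is a clique. If $S$ occupies between a quarter and three quarters of some arc, then $|\partial S|=\Omega(d^2)$. Otherwise, sliding the arc and using $|S|\le n/2$ shows that $S$ occupies less than a quarter of every arc. Then $|\partial S|\ge3d|S|/8$. Thus this local design is as good as a random one, up to logarithms.

### 6.2 Vertex-transitive Graphs

Fix $\lambda$. A connected vertex-transitive graph has vertex connectivity at least $2d/3$ (Watkins 1970). By König's theorem, $\partial S$ then contains a matching of size at least $d/2$ whenever $d/2<|S|\le n/2$. Hence $\nu_a(\partial S)\ge ad/2$ and $\rho=O(d^{-2/3})$. Every such graph therefore has $R_{\rm KT}=\tilde O(d^{-2/3})$.

**Example 2.** Join two cliques $V_1,V_2$ of size $k$ by an $r$-regular circulant bipartite graph, where $1\le r\le k$. The result is vertex-transitive, and $\nu_a(\partial V_1)=k\min(1,ar)$. Taking $S=V_1$ gives $\rho=\Omega((rk^2)^{-1/3})$.

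Conversely, let $a\ge2/k$ and $|S|\le k$, and put $t=\sum_j\min(|V_j\cap S|,|V_j\setminus S|)$. The edges inside the cliques give $\nu_a(\partial S)\ge t$. Either $t=|S|$, or $S$ differs from one clique in $t$ vertices. In the latter case $\nu_a(\partial S)\ge\max(t,\nu_a(\partial V_1)-t)\ge\nu_a(\partial V_1)/2$. It follows that
$$\rho=\Theta\big((rk^2)^{-1/3}\big).$$
A single perfect matching thus improves the rate of two disjoint cliques from $n^{-1/2}$ to $n^{-2/3}$.

## 7 Conclusion

Capped fractional matchings across cuts determine how accurately a regular or nearly regular design can be sorted, and optimized weights attain this accuracy in polynomial time. We do not settle graphs with very unequal adjacent degrees. The matching Kendall tau lower bound is proved only for vertex-transitive graphs.

# Appendix

Section A proves a connectivity property of near ties. Section B turns it into weights and proves Lemma 5. Section C contains the remaining proofs.

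In Sections A and B, $G$ is $\varepsilon$-rigid and a scale $\delta=1/m$ is fixed. Put $q=\delta/\Lambda$, $D_z=\lambda^2d_z$ and $D=\lambda^2d$. Then
$$q\ge\Lambda\varepsilon,\qquad qD\ge\Lambda,\qquad qm=1/\Lambda.$$

## A Percolation of Near Ties

A *site* is a pair $(z,i)\in V(H)\times[m]$. It lies in bin $i$, and its *owner* is the vertex of $G$ underlying $z$.

In a *$p$-configuration*, each vertex of $G$ independently occupies at most one of its sites, each with probability $p$. Each edge of $G$ is independently *open* with probability $\tau=\lambda^2/4$. Two sites $(z,i)$ and $(z',i')$ are *neighbors* if $zz'$ is an edge of $H$, its underlying edge is open, and $|i-i'|\le1$.

For $p\in[q/2,q]$, the following holds w.h.p.:

**(R)** Every site $(z,i)$ has $\approx D_z$ neighbors, and $\approx qD_z$ occupied neighbors, in each bin within distance one of $i$.

**Lemma 6 (large components).** *W.h.p., a $q$-configuration has the following property for all $i_0,h\in[m]$. The graph of occupied sites in the strip $|i-i_0|\le h$ is either connected, or each of its components has at least $\Lambda h$ sites in $P\times\{i_0\}$.*

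*Proof.* Fix the strip. Call a component *small* if it has fewer than $\Lambda h$ such sites and is not the only component. Let $f(p)$ be the expected number of small components. We suppress additive errors $e^{-\Omega(\log^2n)}$.

Under (R), every additional occupied site attaches to an existing component. Hence $f$ is nonincreasing on $[q/2,q]$. Let $r=q/(2\lceil\log^2n\rceil)$. It suffices to prove
$$f(p_0+r)\le\tfrac45f(p_0)\qquad\text{for }q/2\le p_0\le q-r,\tag4$$
since iterating gives $f(q)=e^{-\Omega(\log^2n)}$.

*Step 1: a coupling.* Let $M\in\{m,2m\}$ be the number of sites per owner, and put $p=p_0/(1-Mr)$. Then $p_0\le p\le p_0+r$. Take a $p$-configuration $\omega$ and an independent $r$-configuration $\omega^*$.

Form $\omega^-$ by removing from $\omega$ every owner that occupies a site in $\omega^*$, and put $\omega^+=\omega^-\cup\omega^*$. In $\omega^\pm$, an edge between two owners present in $\omega^*$ takes its state from $\omega^*$. All other edges take their states from $\omega$. Then $\omega^-$ is a $p_0$-configuration and $\omega^+$ is a $(p_0+r)$-configuration.

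*Step 2: extending components.* Let every site of the strip choose a *parent* uniformly among its $\omega$-occupied neighbors in its own bin. Adjacent degrees are comparable, so by (R) each occupied site w.h.p. has $\approx1/q$ children. Condition on $\omega$ and the parents.

For a small component $\mathcal C$ of $\omega$, let
$$S_i=\{z:\text{the parent of }(z,i)\text{ lies in }\mathcal C\}.$$
By (R), every component reaches bin $i_0$ and has $\gtrsim qD$ sites there. Its numbers of $P$-sites and $Q$-sites in that bin are $\approx$ each other. To see this, let each site spread unit mass over its occupied neighbors in the bin, and note that each site receives $\lesssim1$. Therefore, for some $t\approx D$,
$$2t\le|S_{i_0}|\lesssim\Lambda h/q,\qquad|V(H)\setminus S_{i_0}|\ge2t.$$

*Step 3: connectors.* We distinguish two cases.

Suppose first that $|S_i\triangle S_{i_0}|\le t$ throughout the strip. The smaller side of each cut $S_i$ has size at least $t$. Its size is also $\lesssim\Lambda h/q\le q^{-2}$, and hence at most $\varepsilon^{-2}$. Apply (2) in each of the at least $h$ bins. This gives a fractional matching $w$ with cap $a$, on pairs $\{(z,i),(z',i)\}$ with $zz'\in\partial_HS_i$, of total weight
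$$W\gtrsim\min\Big(D,\frac q{\varepsilon^2\Lambda}\Big)\ge\frac\Lambda q.$$

Call these pairs *connectors*. A connector *appears* if both sites are occupied, and their edge is open, in $\omega^*$. Let $N$ be the total weight that appears, so $\mathbb EN=\tau r^2W$. Distinct connectors appear independently or exclusively unless they share a site, in which case their joint probability is at most $\tau^2r^3$. Separating the vertex and edge contributions gives
$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le\frac{2\tau^2r^3W+\tau r^2aW}{\tau^2r^4W^2}=\frac2{rW}+\frac{4\varepsilon}{r^2W}\lesssim\frac1\Lambda.\tag5$$

Exactly one of the two parents of a connector lies in $\mathcal C$. Neither parent shares an owner with the connector. Otherwise one end would be the parent of the other, and the two parents would lie in the same component.

Now suppose that $|S_i\triangle S_{i_0}|>t$ for some $i$. Then more than $t$ vertices $z$ have an index $i_z$ with $z\in S_{i_z}\triangle S_{i_z+1}$. In this case the connectors are the single sites $(z,i_z)$. Each is a neighbor of the parents of both $(z,i_z)$ and $(z,i_z+1)$. Exactly one of these parents lies in $\mathcal C$, and neither shares its owner with $z$. Let $N$ count the connectors occupied in $\omega^*$. Then $\operatorname{Var}N\le\mathbb EN$ and $\mathbb EN\ge rt\gtrsim\Lambda$, so the final bound in (5) holds again.

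*Step 4: merging.* In both cases, the appearing connectors that lose a parent in $\omega^-$ contribute at most $2Mr\,\mathbb EN\le4\,\mathbb EN/\Lambda$ in expectation. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ some connector appears and keeps both parents. Its edges to these parents remain open. It therefore joins, in $\omega^+$, a small component of $\omega^-$ inside $\mathcal C$ to another component of $\omega^-$.

Different $\mathcal C$ give different small components of $\omega^-$. If $k$ small components take part in mergers, the number of small components drops by at least $k/2$. Hence
$$f(p_0+r)\le f(p_0)-\tfrac14f(p)\le f(p_0)-\tfrac14f(p_0+r),$$
which is (4). ∎

## B From Paths to Weights

*Proof of Lemma 5.* Fix a batch $U$. We introduce auxiliary randomness, which the algorithm does not use:

- Each anchor $u$ occupies $(u,b(u))$ with probability $2q/\delta$. Such an anchor is called *active*.
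- With probability $2Kq/\delta$, each $x\in U$ occupies $(x,i)$ for a uniform $i$.
- Each color-1 edge is opened with probability $\lambda^2$.

Together with the roles, colors and positions, this is a $q$-configuration. We may therefore assume (R) and Lemma 6. We may also assume that each bin has between $q|P|/2$ and $2q|P|$ active anchors, and that each anchor $u$ has $\gtrsim D_u$ open edges to $U$.

*Step 1: a network.* The network consists of the anchors, the *points* $(x,i)\in U\times[m]$, and a ground vertex. Join $(x,i)$ to $(x,i+1)$, and $(x,1)$ to the ground. Join $u$ to $(x,b(u))$ whenever $xu$ is open.

For $1\le\ell\le\log_2m$, independently declare each probe *$\ell$-express* with a probability $p_\ell\approx q2^{-\ell}$ fixed in Step 2. Let $I_\ell$ be an independent uniform residue class modulo $2^{\ell-1}$. With $\beta=1/\log^2n$, define $\eta_0\equiv1$ and
$$\eta_\ell(i)=\eta_{\ell-1}(i)\Big(1+\beta\sum_{j=0}^{\ell-1}2^{\ell-j}\,\mathbb 1\{{\rm dist}(i,I_\ell)\le3\cdot2^j\}\Big).$$
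Each indicator has mean at most $14\cdot2^{j-\ell}$. Hence $\mathbb E\eta_\ell(i)\le\prod_{k\le\ell}(1+14\beta k)=O(1)$. Put
$$c_\ell(x,i)=\eta_\ell(i)\Big(\frac{\mathbb 1\{x\text{ occupies a bin within 1 of }i\}}q+\sum_k\frac{\mathbb 1\{x\text{ is }k\text{-express}\}}{p_k}\Big).$$
Given the roles, colors and positions, $c_\ell(x,i)$ has mean $\lesssim1$ and is independent of which edges are open.

The *$\ell$-length* of a walk is the sum of $1/c_\ell$ over its points. It is nonincreasing in $\ell$. Two anchors whose sites have a common occupied neighbor are joined by a walk of 0-length at most $3q$, which we call a *hop*.

*Step 2: short walks.* We claim that w.h.p. $v$ and $v'$ are joined by a walk of length $\lesssim q$ at the last level. Consider the statement

**(V$_\ell$)** For every active anchor $u$ and every bin $i'$ with $|i'-b(u)|\le2^\ell$, there is a walk from $u$ to an active anchor in bin $i'$. It has $\ell$-length at most $L_\ell$ and stays within $2^{\ell+1}$ bins of $b(u)$.

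By (R), (V$_0$) holds with $L_0=3q$. Assume that (V$_j$) holds for all $j<\ell$, with $L_j$ increasing.

Fix a bin $i\in I_\ell$ and $j<\ell$. Using (V$_j$), send each active anchor within $2^j$ bins of $i$ to an active anchor in bin $i$. Anchors already in bin $i$ stay fixed. Each hop in this strip then yields a walk between two anchors of bin $i$, which we call a *$j$-link*.

A $j$-link stays within $3\cdot2^j$ bins of $i$, and its $(\ell-1)$-length is at most $2L_j+3q\le3L_j$. Its $\ell$-length is therefore at most $3L_j2^{j-\ell}/\beta$. By Lemma 6, the $j$-links either connect all active anchors of bin $i$, or divide them into components of size at least $\Lambda2^j$.

Starting from any active anchor of bin $i$, grow a tree by repeatedly adding a link of smallest level that leaves the current set. Stop when the tree has $2^\ell$ anchors or contains all active anchors of the bin. A link is always available until then, because $\Lambda2^{\ell-1}\ge2^\ell$.

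Whenever a $j$-link with $j\ge1$ is added, the current set is a proper union of components of $(j-1)$-links. This happens at most $2^\ell/(\Lambda2^{j-1})$ times. The tree thus has total $\ell$-length at most
$$\frac{9q}\beta+\frac{6\ell L_{\ell-1}}{\beta\Lambda}.\tag6$$

If $2^\ell\ge2q|P|$, the tree spans the active anchors of its bin, and we stop the induction.

Otherwise the tree has at least $2^\ell/4$ anchors. Each such anchor $u$ has $\gtrsim D_u$ open edges to $U$. By (R), each probe at the other end has $\lesssim qD_u$ open edges to active anchors of bin $i$. So the tree has open edges to $\gtrsim2^\ell/q$ distinct probes. The tree is constructed without the $\ell$-express choices. For a suitable $p_\ell\approx q2^{-\ell}$, w.h.p. one of these probes is $\ell$-express.

To prove (V$_\ell$), first go from $u$ to a bin $i\in I_\ell$ by (V$_{\ell-1}$). Follow the tree to an $\ell$-express probe $x$. Move from $(x,i)$ to $(x,i')$, and leave to an active anchor by (R). The walk stays within $2^{\ell+1}$ bins of $b(u)$, and we may take
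$$L_\ell=\Big(1+\frac{6\ell}{\beta\Lambda}\Big)L_{\ell-1}+\frac{9q}\beta+2^{\ell+1}p_\ell.$$
For large $C_0$ the product of the leading factors is $O(1)$, so $L_\ell\lesssim q$ at every level.

By (R), $v$ and $v'$ reach active anchors of a common bin in $O(1)$ hops. If the induction stopped at level $\ell$, both reach the same bin of $I_\ell$ by (V$_{\ell-1}$), and the tree in (6) joins them. Otherwise (V$_{\log_2m}$) takes both to bin 1, and an occupied neighbor takes each to the ground. This proves the claim.

*Step 3: averaging.* Condition on the roles, colors and positions, and write $c=c_{\log_2m}$. Let $\mathcal G$ be the event that the walk in Step 2 exists. By Markov's inequality, w.h.p. its conditional probability is at least $1/2$. On $\mathcal G$, erase loops to obtain a simple path from $v$ to $v'$.

Give $xu$ weight $+1$ if the path steps from $u$ to $(x,b(u))$, weight $-1$ for the reverse step, and weight $0$ otherwise. These weights are feasible in (3). Their sum over $\{u:b(u)\ge i\}$ is the net flow downward from $(x,i)$. It has absolute value at most 1, and it vanishes unless the path visits $(x,i)$. Also, at most two edges are used at any point.

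Let $\theta$ be the expectation of these weights given $\mathcal G$. Let $\alpha_{x,i}$ be the probability that $\mathcal G$ holds and the path visits $(x,i)$, and define $\alpha_e$ likewise for $e=xu$. Then
$${\rm cost}_b(\theta)\le20\sum_{x,i}\alpha_{x,i}^2+4\lambda^{-2}\sum_e\alpha_e^2.$$
Write $c_e=c(x,b(u))$. By the Cauchy–Schwarz inequality,
$$\alpha_{x,i}^2\le\mathbb E[c(x,i)]\;\mathbb E\frac{\mathbb 1\{\mathcal G,\ (x,i)\text{ visited}\}}{c(x,i)},\qquad\alpha_e^2\le\mathbb E[c_e\mathbb 1\{e\text{ open}\}]\;\mathbb E\frac{\mathbb 1\{\mathcal G,\ e\text{ used}\}}{c_e}.$$
The first factors are $\lesssim1$ and $\lesssim\lambda^2$, respectively. In each case the second factors sum to at most twice the bound on the path length. Hence ${\rm cost}_b(\theta)\lesssim q=\delta/\Lambda$. ∎

## C Technical Proofs

### C.1 Proof Omitted in Section 4

*Proof of Lemma 1.* Let $S$ violate rigidity, and put $\mu=\min(|S|,1/(\varepsilon^2|S|))\in[1,1/\varepsilon]$. By (1), $\partial S$ has a cover with $|Z|+a|F|<\mu$. Since $a|F|<|S\setminus Z|$, some $v\in S\setminus Z$ meets at most $1/a$ edges of $F$.

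Let $\alpha$ be a small absolute constant, and put $w=1/\lceil\mu/\alpha\rceil$ and $\gamma=\alpha^2\varepsilon$. Then
$$\gamma/w\le2\alpha,\qquad|S|\gamma^2/w\le2\alpha^3.$$
Partition $[0,1]$ into intervals of length $w$, and condition on the interval $J$ that contains $X_v$.

Let $\varphi$ be the increasing bijection that is the identity outside $J$, translates the middle third of $J$ by $\gamma$, and is linear on the other two thirds. Put $X'_u=\varphi(X_u)$ for $u\in S$, and $X'_u=X_u$ otherwise.

We use the squared Hellinger distance $h^2$, defined as one minus the affinity. It is subadditive over products, and total variation is at most $\sqrt2h$. The map $\varphi$ changes densities by a factor $1+O(\gamma/w)$, and only on $J$. So the laws of $X$ and $X'$ satisfy
$$h^2=O\big((\gamma/w)^2+|S|\gamma^2/w\big)=O(\alpha^2).$$

An edge changes its true orientation only if it lies in $\partial S$, both ends are in $J$, and its outer end lies at most $\gamma$ above its inner end. Some vertex of $Z$ falls in $J$ with probability at most $|Z|w\le\alpha$. The expected number of reversed edges of $F$ is at most
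$$|F|w\gamma+\gamma/a\le2\alpha^2/\lambda^2.$$
Each reversed edge contributes $1-\sqrt{1-4\lambda^2}\le4\lambda^2$ to $h^2$ between the laws of the outcomes. By Jensen's inequality, the expected total variation between the outcome laws under $X$ and under $X'$ is at most $5\alpha$.

Let $Y$ be generated from $X$. The two estimates show that the laws of $(X',Y)$ and $(X,Y)$ are within $O(\alpha)$ in total variation.

With probability $1/3$, $X_v$ lies in the middle third of $J$. Its rank under $X'$ then exceeds its rank under $X$ by a ${\rm Bin}(n-|S|,\gamma)$ variable. Take $C_1=32/\alpha^2$, so that $n\gamma\ge32$. Since $|S|\le n/2$, Chebyshev's inequality shows that this variable is at least $n\gamma/4$ with probability at least $3/4$.

Thus, with probability at least $1/4$, $\hat\pi(v)$ misses one of the two ranks by at least $n\gamma/8$. It follows that
$$2\,\mathbb P\big[|\hat\pi(v)-\pi(v)|\ge n\gamma/8\big]\ge\tfrac14-O(\alpha),$$
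which proves the lemma for small $\alpha$. ∎

### C.2 Proofs Omitted in Section 5

*Proof of Lemma 2.* Let $B^*$ be the minimum of $|Z|+a|F|$ such that deleting the vertices $Z$ and the edges $F$ makes $G$ bipartite. Minimum vertex deletion to a bipartite graph has a polynomial-time $O(\log n)$-approximation (Garg, Vazirani and Yannakakis 1994). The same holds for $B^*$: subdivide each edge twice, and replace each original vertex by $\lceil1/a\rceil$ nonadjacent twins.

Compute such an approximate solution $(Z,F)$. Put $\zeta=1/(160\varepsilon^2n)$. Since $1/\varepsilon\le d\le n$, we have $\zeta\le d/160$.

*Case 1: $|Z|+a|F|\le\zeta$.* Then $|F|\le\zeta d$. Enlarge $Z$ to $Z'$ by adding the vertices that meet more than $d/4$ edges of $F$. We have $|Z'|\le9\zeta\le d/4$. Two-color $G-Z'-F$, and put each vertex of $Z'$ opposite the majority of its neighbors outside $Z'$. Let $H$ consist of the edges between the two sides.

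Every vertex keeps at least a quarter of its degree. The discarded edges meet $Z'$ or lie in $F$, so their $\nu_a$ is at most $10\zeta$.

If $\sigma\ge d/8$, then $\min(\sigma,1/(\varepsilon^2\sigma))\ge20\zeta$, and (2) follows from rigidity. If $\sigma<d/8$, each vertex $z$ of the smaller side has at least $d_z/8$ crossing edges. Giving these edges weight $1/(\kappa d_z)$ yields a capped fractional matching of total weight at least $\sigma/(8\kappa)$.

*Case 2: $|Z|+a|F|>\zeta$.* Then $B^*\gtrsim\zeta$, and we let $H$ be the double cover. Write the smaller side as $S=(S_0\times\{0\})\cup(S_1\times\{1\})$, and put
$$\nu=\nu_a(\partial_HS),\qquad T=S_0\cup S_1,\qquad I=S_0\cap S_1.$$
Each edge of $\partial T$ or $\partial I$ has a lift in $\partial_HS$. Hence $\nu_a(\partial T)\le\nu$ and $\nu_a(\partial I)\le\nu$.

If $|T|\le n/2$, rigidity gives (2), because $\sigma/2\le|T|\le\sigma$. Otherwise $n/2<\sigma\le\varepsilon^{-2}$, and we may assume $\nu<2/(\varepsilon^2n)$. Both $I$ and $V\setminus T$ have at most $n/2$ vertices, so rigidity forces each to have at most $\nu$ vertices.

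Edges inside $S_0\setminus S_1$ or inside $S_1\setminus S_0$ also have lifts in $\partial_HS$. Deleting $I$, $V\setminus T$ and the projection of an optimal cover from (1) therefore makes $G$ bipartite. Thus $3\nu\ge B^*\gtrsim\zeta\gtrsim1/(\varepsilon^2\sigma)$. ∎

*Proof of Lemma 3.* The group for $j$ contains all compared vertices in the bin of $\Phi^{-1}(j)$. It therefore has at least $\lambda^{-2}\log^2n$ members. Every member satisfies $|\Phi(X_u)-j|\le2k+2$.

If $|j-\Phi(X_x)|>2k+2$, the whole group lies on one side of $x$. Hoeffding's inequality then shows that its majority is correct w.h.p. The selected index consequently lies in $[\Phi(X_x)-2k-3,\ \Phi(X_x)+2k+2]$. ∎

*Proof of Lemma 4.* Call a label $j$ and a bin $i$ *partners* if $|j-\Phi(i\delta)|\le2$. Each label and each bin has at least one partner, and has $O(1)$ partners.

Every anchor satisfies $|g(u)-\Phi(b(u)\delta)|\le6$. So for partners, the sets $\{g\ge j\}\triangle\{b\ge i\}$, $\{g=j\}$ and $\{b=i\}$ contain only anchors with $|g-j|=O(1)$ and $|b-i|=O(1)$. Each bracket in one cost is thus at most a constant times a sum of $O(1)$ nearby brackets in the other. Summing proves the first claim.

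Put $F_x(s)=\sum_u\theta_{xu}\mathbb 1\{s<X_u\}$. Feasibility gives
$$\sum_x\int_0^1F_x(s)\,ds=\sum_uX_u\sum_x\theta_{xu}=X_v-X_{v'}.$$
Let $\xi_{xu}=\frac12+\frac{Y_{ux}}{4\lambda}-\mathbb 1\{X_x<X_u\}$. Let $N_{xu}$ indicate that both $|g(u)-g(x)|\le15$ and $|X_u-X_x|\le60\delta$.

By Lemma 3, w.h.p. all probe labels are 11-accurate. On that event the first two cases in the definition of $Z_{xu}$ equal $\mathbb 1\{X_x<X_u\}$, and the third case implies $|X_u-X_x|\le60\delta$. Therefore
$$\hat\Delta-(X_v-X_{v'})=\sum_x\Big(F_x(X_x)-\int_0^1F_x\Big)+\sum_{x,u}\theta_{xu}N_{xu}\xi_{xu}.\tag7$$

We bound the second moment of the right side without conditioning on that event. The $X_x$ are independent and uniform. Given the positions and the color-2 outcomes, the $\xi_{xu}$ are independent and centered, with variance at most $1/(16\lambda^2)$. So all terms in (7) are centered and uncorrelated.

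For $s$ in bin $i$,
$$|F_x(s)|\le\Big|\sum_{u:b(u)\ge i}\theta_{xu}\Big|+\sum_{u:b(u)=i}|\theta_{xu}|.$$
Also $\mathbb EN_{xu}\le120\delta$. The second moment is therefore at most $8\delta\,{\rm cost}_b(\theta)$. Chebyshev's inequality and the first claim complete the proof. ∎
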